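\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A $45^\circ$ Threshold for the Selection of\\ Volterra-Lyapunov Stable Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized integral control begins with a configuration, that is, an assignment of inputs to outputs. We determine when a configuration satisfying the Volterra-Lyapunov condition for D-stability can be found efficiently from the gain matrix. The answer depends on the phase margin that this condition certifies. If the matrix is square, or the grouping of the inputs is prescribed, at most one configuration has a margin above $45^\circ$. For every fixed required margin above $45^\circ$, we find that configuration in polynomial time whenever it exists, using the polar factor of the relative gain array. For every fixed required margin below $45^\circ$, the problem is NP-hard, already for square matrices. If the grouping is free and the number of spare inputs is unbounded, it is NP-hard above $45^\circ$ as well.
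\end{abstract}

\section{INTRODUCTION}

Large processes are commonly operated by separate integral loops, each of which may be retuned or switched off on its own. At low gain, such a scheme is governed by the D-stability of the steady-state gain matrix \cite{CM}, for which Volterra-Lyapunov stability is the standard certificate. Tong and Su \cite{TS} extended this certificate to processes with more inputs than outputs. They showed that it suffices for each square matrix obtained by keeping one input per loop to be Volterra-Lyapunov stable. Their theorem takes the assignment of inputs to loops as given. They asked how to select it, and raised the question again in \cite{TS2}.

For square processes this is the pairing problem, which goes back to Bristol's relative gain array \cite{Br}. Relative gains exclude some of the $m!$ pairings \cite{GMH}, and the remaining ones are ranked by heuristics or searched by branch and bound \cite{KC}. Recovery guarantees are known for special classes: the iterated relative gain array converges to the identity for symmetric positive definite matrices and for H-matrices \cite{JS}. Testing a \emph{given} pairing for tolerance to loop failures is intractable \cite{Cox,KFM}, but this does not tell us how hard it is to \emph{find} a pairing with an easily checked certificate. To our knowledge, neither an efficient algorithm nor a hardness result was available for that problem.

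This paper settles its complexity in terms of one parameter. A Volterra-Lyapunov certificate guarantees a phase margin between $0^\circ$ and $90^\circ$ for the low-gain dynamics, in all loops at once and under all detunings and failures. Suppose that an $m\times n$ gain matrix has a configuration whose certified margin exceeds a fixed value $\varphi$, and that we want to find one. Our results are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $0^\circ\le\varphi<45^\circ$ & $45^\circ<\varphi<90^\circ$\\
\midrule
$n=m$, or input groups prescribed & NP-hard & unique solution, polynomial time\\
free groups, $n-m$ fixed & NP-hard & polynomial list, one LMI per entry\\
free groups, $n-m$ arbitrary & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{center}

The algorithm requires no symmetry, diagonal dominance or bound on the condition number, and the units of the inputs and outputs are arbitrary. For margins above $61.25^\circ$ it can be replaced by one linear assignment problem. We also show that it is NP-hard to decide whether a D-stable configuration in the sense of \cite{TS} exists at all.

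\section{CONFIGURATION SELECTION FOR NON-SQUARE SYSTEMS AND MATRICES}

Let $A\in\mathbb{R}^{m\times n}$, $n\ge m$, be the gain matrix. We write $D>0$ for a positive diagonal matrix, $\He B=(B+B^*)/2$, $\circ$ for the entrywise product and $\|\cdot\|$ for the spectral norm. A P-matrix is a matrix whose principal minors are all positive.

\begin{definition}\label{def:conf}
A \emph{configuration} is a matrix $K\in\{0,\pm1\}^{n\times m}$ with at most one nonzero entry in each row and at least one in each column. The support of column $i$ is the \emph{group} of inputs of loop $i$. A \emph{pairing} is a configuration with one input in each group. The \emph{squared matrices} of $K$ are the matrices $AK'$, where $K'$ is a pairing obtained from $K$ by setting entries to zero.

The configuration is \emph{D-stable} if the principal submatrix $[AEK]_{\mathcal L}$ has all its eigenvalues in the open right half-plane, for every diagonal $E\ge0$ and every nonempty set $\mathcal L$ of loops whose columns in $EK$ are nonzero.
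\end{definition}

Up to the order and signs of the inputs, $K$ is the block diagonal matrix of \cite{TS}, with the magnitudes of its entries absorbed in $E$. All squared matrices of a D-stable configuration are P-matrices.

\begin{definition}\label{def:angle}
For $0<\theta\le\pi/2$, let $\Sec_\theta$ be the class of real square matrices $B$ such that $x^*Bx\neq0$ and $|\arg x^*Bx|<\theta$ for all complex $x\ne0$. The \emph{angle} of $B$ is
\[
\vartheta(B)=\inf\{\theta:\ BD\in\Sec_\theta\text{ for some }D>0\},
\]
with $\vartheta(B)=\pi/2$ if this set is empty. The angle of a configuration is the largest angle of its squared matrices. Its \emph{certified margin} is $\pi/2$ minus its angle.
\end{definition}

This diagonally scaled angle is a form of the essential phase of \cite{WCQ}. The numerical range of a real matrix is compact and symmetric about the real axis. Hence, with $\beta=\pi/2-\theta$,
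\begin{equation}\label{eq:lmi}
\vartheta(B)<\theta\iff BD\in\Sec_\theta\text{ for some }D>0\iff \He(e^{\ii\beta}BD)\succ0\text{ for some }D>0 .
\end{equation}
This is a linear matrix inequality (LMI) in $D$, and for $\theta=\pi/2$ it is Volterra-Lyapunov stability. Thus a configuration has a positive certified margin exactly when it is individually Volterra-Lyapunov stable in the sense of \cite{TS}.

We first collect known properties of these classes \cite{HS,WCKQ}, with their short proofs.

\begin{lemma}\label{lem:sector}
Let $B\in\Sec_\theta$.
\begin{enumerate}
\item[(i)] $B$ is a P-matrix. The class $\Sec_\theta$ is closed under positive linear combinations, transposition, inversion, real congruence, principal submatrices and Schur complements. In particular, the last two operations do not increase $\vartheta$.
\item[(ii)] If $C\in\Sec_{\theta'}$ and $\theta+\theta'\le\pi/2$, then the eigenvalues of $B^{-1}C$ have positive real parts, and $B\circ C\in\Sec_{\theta+\theta'}$.
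\item[(iii)] If $B=HU$ with $H$ symmetric positive definite and $U$ orthogonal, then every eigenvalue $\mu$ of $U$ satisfies $|\arg\mu|<\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For inversion, $x^*B^{-1}x=\overline{y^*By}$ with $y=B^{-1}x$. A Schur complement is the inverse of a principal submatrix of $B^{-1}$. The other closure properties are immediate. Principal submatrices have their eigenvalues in the right half-plane, so their determinants are positive.

(ii) If $Cx=\mu Bx$, then $\mu=x^*Cx/x^*Bx$. Next, diagonalize the Hermitian and skew-Hermitian parts of $B$ by one congruence. This gives $B=\sum_r z_rt_rt_r^*$, where $(t_r)$ is a complex basis and $|\arg z_r|<\theta$. Write $C=\sum_s z'_st'_st'^*_s$ in the same way. Then
\[
B\circ C=\sum_{r,s}z_rz_s'\,(t_r\circ t_s')(t_r\circ t_s')^*,
\]
and the vectors $t_r\circ t'_s$ span the whole space.

(iii) If $Ux=\mu x$, then $\mu=x^*Bx/x^*Hx$.
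\end{proof}

The next lemma explains the word ``margin''. For $\theta=\pi/2$ it is the theorem of Tong and Su, and their idea of adding the individual certificates works for every $\theta$.

\begin{lemma}\label{lem:margin}
Let $K$ have angle less than $\theta\le\pi/2$, and let $E$ and $\mathcal L$ be as in Definition~\ref{def:conf}. Then $[AEK]_{\mathcal L}\Phi$ has all its eigenvalues in the open right half-plane for every $\Phi=\diag(e^{\ii\phi_l})$ with $|\phi_l|\le\pi/2-\theta$. In particular, $K$ is D-stable.
\end{lemma}

\begin{proof}
Suppose that $B$ and $B'$ differ only in column $i$, where they equal $b$ and $b'$, and that $BD,B'D'\in\Sec_\theta$. For $s,t>0$, the matrix $(s/d_i)BD+(t/d_i')B'D'\in\Sec_\theta$ has $sb+tb'$ as its column $i$. Its other columns are positive multiples of those of $B$. Applying this to one loop after another gives $\vartheta(AEK)<\theta$ whenever $EK$ has no zero column. We may assume that it has none, since the columns outside $\mathcal L$ do not affect $[AEK]_{\mathcal L}$.

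So $C=[AEK]_{\mathcal L}D\in\Sec_\theta$ for some $D>0$. If $[AEK]_{\mathcal L}\Phi x=\mu x$ and $y=D^{-1}\Phi x$, then $\mu=y^*Cy/y^*\Phi^{-1}Dy$. Hence $|\arg\mu|<\theta+(\pi/2-\theta)$.
\end{proof}

We now turn to selection, beginning with $n=m$. The following lemma is the source of the threshold.

\begin{lemma}\label{lem:unique}
If $A$ is square and $K\ne K'$ are pairings, then $\vartheta(AK)+\vartheta(AK')\ge\pi/2$.
\end{lemma}

\begin{proof}
Otherwise $AKD\in\Sec_\theta$ and $AK'D'\in\Sec_{\theta'}$ for some $D,D'>0$ and $\theta+\theta'\le\pi/2$. By Lemma~\ref{lem:sector}(ii), the monomial matrix $(KD)^{-1}K'D'$ has all its eigenvalues in the open right half-plane. A cycle of length at least two in its permutation would give a direct summand of trace zero. So this matrix is diagonal and positive, and $K=K'$.
\end{proof}

Uniqueness does not yet give an algorithm, since both the pairing and the scaling $D$ are unknown. The relative gain array
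\[
\Lambda=A\circ A^{-T}
\]
eliminates the scaling at the price of doubling the angle. Passing to its polar factor then eliminates the ill-conditioning.

\begin{lemma}\label{lem:polar}
Let $A$ be square, let $K$ be a pairing with $\vartheta(AK)<\theta\le\pi/4$, and let $P=K\circ K$ be its permutation matrix. Then $A$ and $\Lambda$ are nonsingular. The orthogonal matrix $U=(\Lambda\Lambda^T)^{-1/2}\Lambda$ is such that all eigenvalues of $UP$ satisfy $|\arg\mu|<2\theta$. In particular,
\[
\He(UP)\succ\cos(2\theta)\,I .
\]
\end{lemma}

\begin{proof}
Choose $D>0$ with $B=AKD\in\Sec_\theta$. Then $\Lambda P=B\circ B^{-T}\in\Sec_{2\theta}$ by Lemma~\ref{lem:sector}(i) and (ii). The polar factor of $\Lambda P$ is $UP$, which is normal. Apply Lemma~\ref{lem:sector}(iii).
\end{proof}

Lemma~\ref{lem:polar} makes the problem local. We exploit this with a consistency test of bounded depth, a device familiar from constraint satisfaction \cite{KV}.

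\medskip
\noindent\textbf{Selection algorithm.} The input is a square rational matrix $A$ and a rational $\epsilon\in(0,\pi/4)$. Put $L=\lceil5/\epsilon\rceil$. If $A$ or $\Lambda$ is singular, report failure.
\begin{enumerate}
\item Compute a rational matrix $V=(v_{ij})$ with $\|V-U\|\le\epsilon/2$. Call an output-input pair $(i,j)$ a \emph{candidate} if $v_{ij}\ge\epsilon/2$.
\item Call a list of candidates $(i_1,j_1),\dots,(i_\ell,j_\ell)$, with $\ell\le L$, \emph{admissible} if its outputs are distinct, its inputs are distinct, and
\begin{enumerate}
\item[(A1)] $\He\big[(v_{i_rj_s})_{r,s=1}^\ell\big]\succeq(\epsilon/2)I$;
\item[(A2)] $(a_{i_rj_s})_{r,s=1}^\ell\,\Delta\in\Sec_{\pi/4}$ for some real diagonal $\Delta$.
\end{enumerate}
\item An admissible list of length $L$ \emph{survives}. An admissible list of length $\ell<L$ survives if, for every output $i$ outside the list such that $(i,j_\ell)$ is a candidate, some extension of the list by a pair $(i,j)$ survives.
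\item Find the surviving lists of length one. If they form a bijection, return it, giving each pair $(i,j)$ the sign of $a_{ij}$. Otherwise report failure.
\end{enumerate}

\begin{lemma}\label{lem:alg}
If $A$ is square and $\vartheta(AK)<\pi/4-\epsilon$, then the selection algorithm returns $K$.
\end{lemma}

\begin{proof}
Let $K$ assign input $\kappa(i)$ to output $i$, and put $Y=VP$, so that $Y_{ik}=v_{i\kappa(k)}$. Since $\sin2\epsilon\ge\epsilon$, Lemma~\ref{lem:polar} gives
\begin{equation}\label{eq:Y}
\He Y\succeq(\epsilon/2)I,\qquad \|Y\|\le3/2 .
\end{equation}
Hence every correct pair $(i,\kappa(i))$ is a candidate. Every list of at most $L$ distinct correct pairs is admissible, because (A1) and (A2) pass to principal submatrices. By downward induction on the length, all these lists survive.

Suppose that a pair $(i_1,j_1)$ with $j_1\ne\kappa(i_1)$ survives. We extend it along an alternating path. Given a surviving list of length $\ell$, put $i_{\ell+1}=\kappa^{-1}(j_\ell)$. The inputs in the list are distinct, so $i_{\ell+1}$ differs from $i_2,\dots,i_\ell$. If $i_{\ell+1}=i_1$, then the list and $\kappa$ give two different pairings of the submatrix with rows $i_1,\dots,i_\ell$ and columns $j_1,\dots,j_\ell$. With suitable signs, both have angle less than $\pi/4$, contrary to Lemma~\ref{lem:unique}. So $i_{\ell+1}$ is a new output. Since $(i_{\ell+1},j_\ell)$ is a candidate, for $\ell<L$ some extension by a pair $(i_{\ell+1},j_{\ell+1})$ survives.

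We thus obtain an admissible list of length $L$ with $i_1,\dots,i_{L+1}$ distinct and $j_r=\kappa(i_{r+1})$. Set
\[
\xi_r=(-1)^r\sin\frac{\pi r}{L+1},\qquad x=\sum_{r=1}^L\xi_re_{i_r},\qquad y=\sum_{r=1}^L\xi_re_{i_{r+1}} .
\]
By \eqref{eq:Y}, $x^TYx\ge(\epsilon/2)\|x\|^2$. By (A1), $x^TYy=\sum_{r,s}\xi_r\xi_sv_{i_rj_s}\ge(\epsilon/2)\|x\|^2$. However, $x$ and $y$ nearly cancel:
\[
\|x+y\|^2=\sum_{r=1}^{L+1}(\xi_r+\xi_{r-1})^2=4\sin^2\Big(\frac{\pi}{2L+2}\Big)\|x\|^2 .
\]
Therefore
\[
\epsilon\le\frac{x^TY(x+y)}{\|x\|^2}\le3\sin\frac{\pi}{2L+2}<\frac5{L+1}<\epsilon,
\]
a contradiction. So exactly the correct pairs survive. The signs are forced because $AK$ has a positive diagonal.
\end{proof}

The lower bounds rest on two constructions. The first stores a truth value in each of many $2\times2$ blocks that have two pairings of angle $\pi/4$.

\begin{lemma}\label{lem:square}
Fix $\theta\in(\pi/4,\pi/2]$, a rational $w\in(0,2)$ and a positive multiple $k$ of $3$. Put
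\[
\beta=\pi/2-\theta,\qquad q=\cos2\beta/\cos\beta,\qquad q'=2(\cos\beta-\sin\beta).
\]
From a formula with three literals per clause, one can construct in polynomial time a square rational matrix $A$, integral if $w=1$, with the following properties.
\begin{enumerate}
\item[(i)] Suppose that, for some $t\ge1$,
\begin{equation}\label{eq:yes}
wt<q',\qquad w(1+1/t)<2q .
\end{equation}
If the formula is satisfiable, then some pairing has angle less than $\theta$.
\item[(ii)] A truth assignment can be read off every pairing $K$ for which $AK$ is a P-matrix. It satisfies the formula if $w=1$. It also does so if $w\cos(\pi/k)\ge q$ and $\vartheta(AK)<\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The second construction stores truth values in the choice among spare inputs.

\begin{lemma}\label{lem:spare}
Fix $\theta\in(0,\pi/4)$. Consider formulas in which each clause has three distinct variables and each variable occurs at most four times. From such a formula one can construct in polynomial time a non-square rational matrix that has a configuration of angle less than $\theta$ if and only if the formula is satisfiable. A satisfying assignment can be read off any such configuration.
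\end{lemma}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{Illustrative Example}

Consider the following gain matrix and its relative gain array:
\[
A=\begin{bmatrix}1&1&1&1\\1&2&1&2\\1&1&2&2\\1&2&2&4\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}4&-2&-2&1\\-2&4&1&-2\\-2&1&4&-2\\1&-2&-2&4\end{bmatrix}.
\]
The customary rule pairs on positive relative gains close to one, so it selects the antidiagonal. In that pairing, loops $1$ and $4$ have the principal minor $1\cdot1-1\cdot4<0$, and the configuration is not D-stable. On the other hand, $A$ is symmetric positive definite, so the diagonal pairing has a certified margin of $90^\circ$. Here $\Lambda$ is also positive definite and $U=I$, which identifies the correct pairing in any units.

The matrix $R=\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$ shows what happens at the threshold. Two of its pairings give $R$ and $R^T$, both of angle $\pi/4$, so Lemma~\ref{lem:unique} holds with equality. All its relative gains equal $1/2$, and $\Lambda$ is singular.

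\subsection{The Threshold}

\begin{theorem}\label{thm:easy}
Let $A\in\mathbb{Q}^{m\times n}$, let $\epsilon\in(0,\pi/4)$ be rational, and let $N$ be their total bit length.
\begin{enumerate}
\item[(a)] Suppose that $n=m$ or, more generally, that the $m$ input groups are prescribed while their outputs and signs are not. Then at most one configuration has angle less than $\pi/4$. If there is one with angle less than $\pi/4-\epsilon$, a deterministic algorithm finds it in time $\epsilon^{-O(1/\epsilon)}N^{O(1)}$.
\item[(b)] If the groups are free, a list of at most $\binom nm$ pairings that contains every pairing of angle less than $\pi/4-\epsilon$ can be computed in time $\binom nm\epsilon^{-O(1/\epsilon)}N^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let first $n=m$. Uniqueness is Lemma~\ref{lem:unique} and correctness is Lemma~\ref{lem:alg}. It remains to bound the running time.

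For Step 1, choose $s=N^{O(1)}$ with $\|\Lambda\|,\|\Lambda^{-1}\|\le2^s$. Run the Newton-Schulz iteration $X\mapsto X(3I-X^TX)/2$ from $2^{-s}\Lambda$ \cite[Ch.~8]{Hi}. It keeps the singular vectors and maps each singular value $\sigma\in(0,1]$ to $\sigma(3-\sigma^2)/2$. After $O(s+\log(2/\epsilon))$ steps the iterate is therefore within $\epsilon/4$ of $U$. The map is $8$-Lipschitz on the ball $\|X\|\le2$, so rounding every iterate to polynomially many bits adds an error of at most $\epsilon/4$.

Since $\|V\|\le3/2$, each row and column contains at most $9/\epsilon^2$ candidates. The recursion in Step 3 therefore visits at most $mL(9/\epsilon^2)^{2L}$ lists. Condition (A1) is tested by rational linear algebra. By \eqref{eq:lmi} with $e^{\ii\pi/4}$ replaced by $1+\ii$, and by Sylvester's criterion, (A2) is a system of $\ell\le L$ rational polynomial inequalities of degree at most $\ell$ in $\ell$ unknowns. Feasibility of such a system is decidable exactly in time $(2\ell)^{O(\ell)}$ times a polynomial in the bit length of its coefficients \cite{Re}. This gives the stated bound.

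If the groups are prescribed, keep one column of $A$ from each group. A configuration induces a pairing of this square matrix, of no larger angle. The square case therefore determines the output $i$ of each group. The sign of each input $j$ in that group must be the sign of $a_{ij}$, since all squared matrices have positive diagonals. This proves (a). For (b), run the algorithm on every set of $m$ columns.
\end{proof}

Part (a) never enumerates the squared matrices, of which there may be exponentially many. If existence is not known in advance, the algorithm reduces the question to checking a single configuration, which for $n=m$ is the one LMI \eqref{eq:lmi}. In (b), restricting to pairings loses nothing for existence, because removing inputs from a group cannot increase the angle.

For larger margins the local search can be replaced by an explicit rule.

\begin{proposition}
Let $A$ be square, and let the pairing $i\mapsto\kappa(i)$, with suitable signs, have angle less than $\frac12\arctan(\pi/2)\approx28.76^\circ$. Then $\kappa$ is the unique permutation maximizing $\sum_iu_{i\kappa(i)}$, where $U=(u_{ij})$ is the polar factor of $\Lambda$.
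\end{proposition}

\begin{proof}
Put $\alpha=\arctan(\pi/2)$ and $Y=UP$. By Lemma~\ref{lem:polar}, $\re x^*Yx\ge\cos\alpha$ and $|\im x^*Yx|\le\sin\alpha$ for unit vectors $x$. Let $Q\ne I$ be a permutation matrix with eigenvalues $e^{\ii\omega_l}$. Computing traces in an orthonormal eigenbasis of $Q$ gives
\[
\tr Y-\tr YQ\ge\sum_l\big((1-\cos\omega_l)\cos\alpha-|\sin\omega_l|\sin\alpha\big).
\]
Fixed points contribute zero. For a cycle of length $k\ge2$ we have $\sum(1-\cos\omega_l)=k$. The sum $\sum|\sin\omega_l|$ equals $2\cot(\pi/k)$ for even $k$ and $\cot(\pi/(2k))$ for odd $k$, and both are less than $2k/\pi$. So the cycle contributes more than $k(\cos\alpha-\frac2\pi\sin\alpha)=0$.
\end{proof}

Finally, we show that neither the bound $\pi/4$ nor the restriction on the groups in Theorem~\ref{thm:easy}(a) can be relaxed to cover a larger fixed angle or arbitrary spare inputs, unless $\mathrm{P}=\mathrm{NP}$.

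\begin{theorem}\label{thm:hard}
The following problems are NP-hard.
\begin{enumerate}
\item[(a)] For any fixed $\theta\in(\pi/4,\pi/2]$, deciding whether a square rational matrix has a pairing of angle less than $\theta$.
\item[(b)] Distinguishing square integer matrices that have a pairing of angle less than $75^\circ$ from those for which no pairing gives a P-matrix. In particular, deciding whether a D-stable configuration exists.
\item[(c)] For any fixed $\theta\in(0,\pi/4)$, deciding whether a rational $m\times n$ matrix, with $n-m$ unrestricted, has a configuration of angle less than $\theta$.
\end{enumerate}
In (a) and (c) it is also NP-hard to find such a configuration when one is promised to exist. Parts (a) and (b) remain true for every fixed value of $n-m$.
\end{theorem}

\begin{proof}
(a) In Lemma~\ref{lem:square} we have $0<q<q'\le2$, because $q'/q=2/(1+\tan\beta)$ and $0\le\beta<\pi/4$. Choose $t\in(1,q'/q)$. Then choose a rational $w>q$ close enough to $q$ that \eqref{eq:yes} holds, and then $k$ so large that $w\cos(\pi/k)\ge q$. A pairing of angle less than $\theta$ now exists exactly when the formula is satisfiable.

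(b) Take $\theta=75^\circ$, $w=1$, $k=3$ and $t=4/3$. Then $q'=\sqrt2>4/3$ and $2q>1.79>7/4$, so \eqref{eq:yes} holds. Apply Lemma~\ref{lem:square}. The statement about D-stability follows from Lemma~\ref{lem:margin}.

(c) The formulas in Lemma~\ref{lem:spare} have an NP-complete satisfiability problem \cite{To}.

In both constructions a good configuration reveals a satisfying assignment, which can be checked directly. This proves the claim about finding one. Appending copies of a column does not change the answers in (a) and (b), since a nonsingular squared matrix uses at most one copy.
\end{proof}

\section{CONCLUSION}

We have classified the complexity of selecting a Volterra-Lyapunov stable configuration for every fixed required margin below $90^\circ$ other than $45^\circ$. Above $45^\circ$, a square matrix or a matrix with prescribed input groups determines its configuration uniquely, and the polar factor of the relative gain array leads to it in polynomial time. Below $45^\circ$, or with an unbounded supply of freely assignable inputs, selection is NP-hard.

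Two questions remain open. The first is whether the running time can be made polynomial in $1/\epsilon$, and what happens when the required margin is exactly $45^\circ$. The second is whether uniqueness and efficient selection persist when the certified margin is replaced by the exact phase margin, which may be larger.

\appendix
\section{Proof of Lemma~\ref{lem:square}}\label{app:A}

Let
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R=I+J .
\]
Then $RJ^T=R^T$, $R^2=2J$ and $R^TR=2I$. Both $R$ and $R^T$ belong to $\Sec_\theta$, since $\theta>\pi/4$.

\paragraph{Construction.}
The matrix is built from \emph{nodes}, each of which owns two rows and two columns. There are three kinds.
\begin{itemize}
\item Each variable $x$ has a \emph{variable node}.
\item Each clause has a ring of $k$ \emph{literal nodes} $u_a$, $a\in\mathbb{Z}/k\mathbb{Z}$, labelled periodically by its three literals. Let $x(u)$ be the variable of the literal node $u$. Put $p_u=e_1$ if its label is unnegated and $p_u=-e_2$ otherwise.
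\item Each literal node $u$ has a \emph{link node} $h(u)$, whose two \emph{ends} are $u$ and $x(u)$.
\end{itemize}
Let $M$ be the block matrix on the variable and literal nodes with diagonal blocks $R$, with
\[
M_{u_au_{a+1}}=-w\,e_1p_{u_{a+1}}^T
\]
on each ring, and with all other blocks zero. Let $\mathcal R$ be the block diagonal matrix with a block $R$ for each link. Let $G_{hv}=R$ if $v$ is an end of the link $h$, and $G_{hv}=0$ otherwise. Listing the links first, define
\[
T=\begin{bmatrix}I&G\\0&I\end{bmatrix},\qquad
A=T^T\begin{bmatrix}\mathcal R&0\\0&M\end{bmatrix}T=\begin{bmatrix}\mathcal R&\mathcal RG\\G^T\mathcal R&M+G^T\mathcal RG\end{bmatrix}.
\]
The diagonal blocks of $A$ are positive multiples of $R$.

We use block diagonal pairings $K$ with blocks $W_v\in\{I,J^T\}$, where $I$ stands for ``false'' and $J^T$ for ``true''. If a literal node $u$ carries the value of its variable, then
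\begin{equation}\label{eq:port}
p_u^TW_u=e_1^T\ \text{ if its literal is false},\qquad p_u^TW_u=\pm e_2^T\ \text{ if its literal is true}.
\end{equation}

\paragraph{Proof of (i).}
Take a satisfying assignment and give every node the value of its variable. Since $R$ commutes with $J$, we have $TK=KT$. Thus $AK$ is congruent to $(\mathcal R\oplus M)K$, which is a direct sum of blocks $R$, blocks $R^T$ and one block for each ring. It suffices to show that each ring block $B$ belongs to $\Sec_\theta$.

For a complex vector $z=(z_a)$ with $z_a\in\mathbb{C}^2$, put $y_a=p_{u_a}^TW_{u_a}z_a$ and
\[
Q_a=\cos\beta\,\|z_a\|^2-2\sin\beta\,|z_{a,1}||z_{a,2}| .
\]
Then $Q_a\ge q|z_{a,1}|^2$ and $Q_a\ge(q'/2)\|z_a\|^2$, and
\[
\re(e^{\ii\beta}z^*Bz)\ge\sum_aQ_a-w\sum_a|z_{a,1}||y_{a+1}| .
\]
Number the ring so that the literals at positions $a\equiv0\pmod3$ are true. Put $t_a=t,\,1,\,1/t$ for $a\equiv0,1,2$ respectively. The subtracted term is at most $\sum_ac_a$, where
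\[
c_a=\frac w2\big(t_a|z_{a,1}|^2+t_{a-1}^{-1}|y_a|^2\big).
\]
The pair $(t_a,t_{a-1}^{-1})$ equals $(t,t)$, $(1,1/t)$ or $(1/t,1)$ for $a\equiv0,1,2$. By \eqref{eq:port}, a true literal has $c_a\le\frac{wt}2\|z_a\|^2\le\frac{wt}{q'}Q_a$. A false literal has $a\not\equiv0$, so $c_a=\frac w2(1+1/t)|z_{a,1}|^2\le\frac{w(1+1/t)}{2q}Q_a$. Both factors are less than one by \eqref{eq:yes}. Hence $\He(e^{\ii\beta}B)\succ0$.

\paragraph{Proof of (ii).}
Let $AK$ be a P-matrix.

\emph{Step 1: $K$ respects the nodes.} The relative gain of each pair used by $K$ is a diagonal entry of $AK$ times the complementary principal minor, divided by $\det AK$. It is therefore positive. We show that all relative gains outside the diagonal blocks are nonpositive.

For both values of $p_u$ we have $p_u^TR^{-1}e_1=1/2$. Since $w<2$, a Neumann series gives
\[
(M^{-1})_{u_au_b}=\delta_{ab}R^{-1}+g_{ab}\,R^{-1}e_1p_{u_b}^TR^{-1},\qquad
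g_{ab}=w\sum_{\substack{r\ge1\\ r\equiv b-a\ (\mathrm{mod}\ k)}}(w/2)^{r-1}>0 .
\]
Moreover,
\[
A^{-1}=\begin{bmatrix}*&-GM^{-1}\\-M^{-1}G^T&M^{-1}\end{bmatrix}.
\]
The nonzero off-diagonal blocks of $A$ are of three types.
\begin{itemize}
\item The blocks between $u$ and $x(u)$. The corresponding blocks of $M^{-1}$ vanish, so their relative gains are zero.
\item The ring blocks $-we_1p_{u_{a+1}}^T$. Their one nonzero entry has relative gain
\[
-w\,p_{u_{a+1}}^T(M^{-1})_{u_{a+1}u_a}e_1=-wg_{a+1,a}/4<0 .
\]
\item The blocks $A_{vh}=2I$ and $A_{hv}=2J$, where $v$ is an end of $h$. Write $X=(M^{-1})_{vv}=R^{-1}+gR^{-1}e_1p^TR^{-1}$, with $g\ge0$ and $p\in\{e_1,-e_2\}$. The two blocks of relative gains are $-2I\circ(RX)^T$ and $-2J\circ(RX^T)$. The diagonal entries of $RX$ are $1+g/2$ and $1$. Also $RX^T=JZ$, where $Z=I+\frac g2\,p\,[\,1\ \ {-1}\,]$ has a positive diagonal, and the nonzero entries of $J\circ(JZ)$ are $Z_{11}$ and $Z_{22}$. So both blocks are nonpositive.
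\end{itemize}
Thus $K$ is block diagonal. Since $AK$ has a positive diagonal, each block $W_v$ is $I$ or $J^T$.

\emph{Step 2: the values are consistent.} Let $v$ be an end of the link $h$. In $AK$, take the Schur complement of all links other than $h$, and then the principal submatrix on $h$ and $v$. The result is the P-matrix
\[
\begin{bmatrix}RW_h&2JW_v\\2W_h&3RW_v\end{bmatrix}.
\]
If $(W_h,W_v)=(I,J^T)$, its principal minor on the indices $\{1,3\}$ is $3-4<0$. If $(W_h,W_v)=(J^T,I)$, the same holds for $\{1,4\}$. Hence $W_h=W_v$. Every literal node therefore carries the value of its variable, and $K$ defines a truth assignment.

\emph{Step 3: the clauses hold.} Suppose that all literals of some clause are false. Take the Schur complement of all links in $AK$, and then the principal submatrix on the ring of this clause. Conjugate it by $\diag(1,-1)$ at the nodes with $W_u=J^T$, which changes neither its angle nor its principal minors. By \eqref{eq:port}, we obtain
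\[
B_0=I_k\otimes R-w\,C\otimes e_1e_1^T,
\]
where $C$ is the cyclic shift with $C_{a,a+1}=1$. If $w=1$, the principal minor on the first coordinates of the nodes is $\det(I-C)=0$, a contradiction.

Suppose instead that $w\cos(\pi/k)\ge q$. Choose a $k$-th root of unity $\omega$ with $|\arg(e^{\ii\beta}\omega)|\le\pi/k$, and put $z_a=\omega^a(1,-\ii\tan\beta)^T$. Then
\begin{align*}
\re\big(e^{\ii\beta}\,\overline{z_{a,1}}\,(B_0z)_{a,1}\big)&=\re\big(e^{\ii\beta}(1+\ii\tan\beta-w\omega)\big)\le q-w\cos(\pi/k)\le0,\\
\re\big(e^{\ii\beta}\,\overline{z_{a,2}}\,(B_0z)_{a,2}\big)&=\re\big(e^{\ii\beta}(\tan^2\beta+\ii\tan\beta)\big)=0 .
\end{align*}
So $D^{-1}B_0\notin\Sec_\theta$ for every $D>0$. This matrix is congruent to $B_0D$. Hence $\vartheta(AK)\ge\vartheta(B_0)\ge\theta$ by Lemma~\ref{lem:sector}(i). \qed

\section{Proof of Lemma~\ref{lem:spare}}\label{app:B}

Fix a rational $\rho$ with $0<\rho\le(1-\tan\theta)/12$. With $J$ as in Appendix~\ref{app:A}, put $Z=I+\tan\psi\,J$ for $0<\psi\le\theta$. For $2\times2$ diagonal sign matrices $S$ and $S'$, define
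\[
F=\begin{bmatrix}Z&\rho ZS\\\rho ZS'&Z\end{bmatrix}.
\]

\paragraph{Claim.} \emph{For all $\psi<\theta$ close enough to $\theta$, the inequality $\vartheta(F)<\theta$ implies $S=S'$.}

Suppose that $\vartheta(F)<\theta$ along a sequence $\psi\uparrow\theta$ for some fixed $S$ and $S'$. Normalize the certificates in \eqref{eq:lmi} to have trace one and pass to a limit. With $\psi=\theta$ and $\beta=\pi/2-\theta$, we obtain a nonzero diagonal $D\ge0$ such that
\[
X=e^{\ii\beta}FD+e^{-\ii\beta}DF^T\succeq0 .
\]
If $d_l=0$, then row $l$ of $X$ vanishes. As $F$ has no zero entry, this would force $D=0$. So $D>0$. Next, $|\im X_{12}|=(d_1+d_2)\cos\beta$ and $X_{11}X_{22}=4d_1d_2\cos^2\beta$, which forces $d_1=d_2=:d$. In the same way $d_3=d_4=:d'$.

Let $x=(1,-\ii)^T$. Then $Zx=e^{\ii\theta}\sec\theta\,x$ and $Z^Tx=e^{-\ii\theta}\sec\theta\,x$. The vector $y=(0,x)$ satisfies $y^*Xy=0$, hence $Xy=0$. The upper half of this equation is
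\[
d'e^{\ii\beta}ZSx=\ii\,d\sec\theta\,S'x .
\]
If $S=\pm\diag(1,-1)$, then $Sx=\pm\bar x$, and the left side is $\ii e^{-2\ii\theta}d'\sec\theta\,Sx$. Comparing first components shows that $e^{-2\ii\theta}$ is real, which is false. So $S=\pm I$, and the equation becomes $d'Sx=dS'x$. Thus $S=S'$. There are only finitely many pairs $(S,S')$, so the claim follows.

\paragraph{Construction.}
Fix $\psi<\theta$ as in the claim, with $\tan\psi$ rational. The incidence graph of the variables and clauses has degree at most four. An \emph{option} at a vertex $v$ assigns a sign $\sigma(uv)$ to each edge at $v$. At a variable we allow the two constant patterns. At a clause we allow the seven patterns that, read as values of its variables, satisfy it. The formula is satisfiable exactly when options can be chosen that agree on every edge.

The rows of $A$ are indexed by the pairs $(v,r)$ with $r\in\{1,2\}$. For each such pair there is a \emph{family} of columns
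\[
\Big(e_v+\rho\sum_{u\sim v}\sigma(uv)\,e_u\Big)\otimes Ze_r ,
\]
one for each option $\sigma$ at $v$. Choose one column from each family and pair it with the row of the same index. This gives
\[
B_0=(I\otimes Z)(I+C),
\]
where each row and column of $C$ has at most four nonzero entries, all equal to $\pm\rho$. Thus $\|C\|\le4\rho$ and $\|(I\otimes Z)C\|<6\rho$. For a unit vector $x$ it follows that
\[
|\im x^*B_0x|<\tan\theta+6\rho\le1-6\rho<\re x^*B_0x .
\]
Hence every such matrix $B_0$ belongs to $\Sec_{\pi/4}$.

\paragraph{Correctness.}
If the formula is satisfiable, use the same agreeing options for $r=1$ and $r=2$. Then $B_0=H\otimes Z$ with $H$ symmetric positive definite. This is congruent to $I\otimes Z\in\Sec_\theta$.

Conversely, let $B$ be a squared matrix of a configuration of angle less than $\theta$, and choose $D>0$ with $BD\in\Sec_\theta$. Two columns of one family agree entrywise in absolute value. If both occurred in $B$, the corresponding $2\times2$ principal submatrix $B'$ of $BD$ would make $B'\circ B'$ singular, contrary to Lemma~\ref{lem:sector}(ii). Since there are as many families as rows, $B$ uses exactly one column from each family. By Lemma~\ref{lem:unique}, $B$ is the matrix $B_0$ formed from these columns.

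For each edge $uv$, the principal submatrix of $B_0$ on $u$ and $v$ has the form $F$ and has angle less than $\theta$. By the claim, the chosen options agree on that edge. The options chosen for $r=1$ therefore give a satisfying assignment. \qed

\end{document}
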